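# FUSION IN SENSOR NETWORKS: A SHORT CONVERGENCE PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Belief propagation can fuse the Gaussian soft decisions of sensors that observe overlapping sets of targets. Liu and Moura stated a convergence result for this procedure, assuming a standard normal prior and a positive definiteness condition on each soft decision. The message variances converge from any positive initial values, and the estimated means converge to the true means if a certain matrix has spectral radius below one. We give a short, self-contained proof under the same assumptions, for every finite topology. We write the update of each inverse variance as a minimum of affine functions. One inequality then gives existence, uniqueness, and global attraction of the variance fixed point, with an error bound that does not depend on the initialization.

## 1. INTRODUCTION

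Suppose that each sensor in a network summarizes its measurements by a probability density, or soft decision, on the targets that it observes. Fusion asks for the marginal density of each target given all the measurements. Belief propagation estimates these marginals by passing messages between sensors and targets, but on a graph with cycles it need not converge. For Gaussian soft decisions, Liu and Moura [1] state one convergence theorem for the variances and one for the means. They work with a network of three sensors, assert the extension to arbitrary topology, and leave out the proofs apart from a sketch. This paper proves the general statements.

In [2], Rusmevichientong and Van Roy treat two sensors that both observe every target. In [3], Weiss and Freeman show, by unwrapping the graph into a tree, that Gaussian belief propagation gives exact means whenever it converges.

The closest work, and the simplest earlier proof that we know for arbitrary topology, is by J. Du, Ma, Wu, Kar, and Moura [4, 5, 6], who study linear Gaussian models. They show that the inverse-variance update is monotone, strictly subhomogeneous, and bounded. They then obtain a fixed point from Brouwer's theorem, prove uniqueness by contradiction, and trap the iterates between two monotone sequences. A further argument in the part metric addresses the rate outside a small neighborhood of the limit. Exactness of the means is quoted in [6] from earlier work.

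However, these separate steps for the variances can be avoided. We compare two arbitrary runs of the algorithm by the single inequality (9) below, and iterate it. No fixed point theorem, monotone sequence, or special metric is needed. Exactness of the means follows from one product identity, without unwrapping the graph.

The ingredients are classical, and our contribution is the short route through them. The minimum formula for a Schur complement can be found in [7]. The induction is the standard one for increasing concave operators, as in Krasnosel'skii's theory [8] and Y. Du's theorem [9]; see [10] for related rate results. The product identity, and its use for exactness, come from the reparameterization view of Wainwright, Jaakkola, and Willsky [11]. We prove what we need from each, and assume only elementary linear algebra and analysis.

Section 2 derives the updates and proves Theorem 1, on the variances. Section 3 proves Theorem 2, on the means. The numbering matches that of [1].

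## 2. CONVERGENCE OF THE VARIANCES

Consider $n$ sensors and $m$ scalar targets $x_1,\dots,x_m$. Sensor $i$ observes the targets in a nonempty set $S_i$, and target $v$ is observed by $d_v\ge1$ sensors. The edges of the graph are the pairs $(i,v)$ with $v\in S_i$. A sum or product over sensors at a target $v$ includes only the sensors that observe $v$.

The targets are a priori independent, each with the standard normal density $\phi$. The soft decision of sensor $i$ is a density $p_i^*=\mathcal N(\mu_i,\Sigma_i)$ in the variables $x_{S_i}$, and the joint posterior density is

$$f(x)\ \propto\ \frac{\prod_i p_i^*(x_{S_i})}{\prod_v \phi(x_v)^{d_v-1}}. \tag{1}$$

We make the assumption of [1], which in our notation reads

$$A_i:=\Sigma_i^{-1}-\operatorname{diag}(d_v-1)_{v\in S_i}\quad\text{is positive definite for every } i. \tag{2}$$

The quadratic part of $-2\log f$ is $\sum_i x_{S_i}^TA_ix_{S_i}+\sum_v(d_v-1)^2x_v^2$, so $f$ is a nondegenerate Gaussian density.

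Let $q_{iv}(x_v)$ be the message from sensor $i$ to target $v$, and define

$$r_{iv}=\prod_{j\ne i}\frac{q_{jv}}{\phi},\qquad g_i=p_i^*\prod_{v\in S_i}r_{iv},\qquad \beta_v=q_{iv}\,r_{iv}=\frac{\prod_j q_{jv}}{\phi^{\,d_v-1}}.$$

Up to normalization, $\beta_v$ is the estimated marginal of target $v$. With a superscript $+$ marking the next iteration, belief propagation [1, eq. (2)] is the rule

$$q_{iv}^+\,r_{iv}\ \propto\ \int g_i\;dx_{S_i\setminus\{v\}}. \tag{3}$$

Write $q_{iv}\propto\exp(-\tfrac12P_{iv}x_v^2+h_{iv}x_v)$, so that the message has variance $C_{iv}=1/P_{iv}$ and mean $M_{iv}=h_{iv}/P_{iv}$. For a vector $y$ indexed by the edges, let $y_i=(y_{iv})_{v\in S_i}$ and $(Ly)_{iv}=\sum_{j\ne i}y_{jv}$. Inequalities between vectors are entrywise.

The two coefficients of $r_{iv}$ are $(LP)_{iv}-(d_v-1)$ and $(Lh)_{iv}$. Hence, for $P\ge0$, the function $g_i$ is proportional to a Gaussian density with covariance

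$$K_i=\big(A_i+\operatorname{diag}((LP)_i)\big)^{-1}$$

and mean $K_i(\Sigma_i^{-1}\mu_i+(Lh)_i)$. Let $\delta(K)$ denote the diagonal part of a matrix $K$. Comparing coefficients in (3) gives

$$P_{iv}^+=F_{iv}(P):=\frac1{(K_i)_{vv}}-(LP)_{iv}+d_v-1, \tag{4}$$

$$h_i^+=\delta(K_i)^{-1}K_i\big(\Sigma_i^{-1}\mu_i+(Lh)_i\big)-(Lh)_i. \tag{5}$$

The map $F$ is the operator $\mathcal F$ of [1], written for inverse variances. Both $K_i$ and $F$ are continuous on $\{P\ge0\}$.

Let $a>0$ be the smallest eigenvalue among the matrices $A_i$, and let $b\ge a$ be the largest diagonal entry among the matrices $\Sigma_i^{-1}$. Put $\theta=1-a/b\in[0,1)$.

**Theorem 1** *Under assumption (2), $F$ has exactly one fixed point $P^*\ge0$. Its entries lie in $[a,b]$, and*

$$\|F^k(P)-P^*\|_\infty\le b\,\theta^k\qquad\text{for all }P\ge0\text{ and }k\ge1. \tag{6}$$

*In particular, from any positive initial variances, the message variances stay positive and converge to $C_{iv}^*=1/P_{iv}^*$.*

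*Proof.* For a positive definite matrix $K$, we have $1/K_{vv}=\min\{z^TK^{-1}z: z_v=1\}$. Indeed, the Cauchy–Schwarz inequality gives $z_v^2\le K_{vv}\,z^TK^{-1}z$, with equality when $z$ is a multiple of column $v$ of $K$. Substituting this formula in (4) cancels the term $(LP)_{iv}$ and leaves

$$F_{iv}(P)=\min_{z\in\mathbb R^{S_i},\ z_v=1}\Big[\underbrace{d_v-1+z^TA_iz}_{c(z)}+\underbrace{\sum_{u\in S_i\setminus\{v\}}(LP)_{iu}\,z_u^2}_{\ell_z(P)}\Big]. \tag{7}$$

Here $\ell_z$ is linear with nonnegative coefficients, and $c(z)\ge d_v-1+a$ because $z^Tz\ge1$. At the $v$th unit vector, the bracket equals $(\Sigma_i^{-1})_{vv}$. Therefore

$$a\ \le\ d_v-1+a\ \le\ F_{iv}(P)\ \le\ b\qquad\text{for all }P\ge0. \tag{8}$$

Now let $P,Q\ge0$ satisfy $P\ge(1-t)Q$ for some $t\in[0,1]$, and let $z$ attain the minimum in (7) for $P$. Then

$$\begin{aligned}F_{iv}(P)&\ \ge\ (1-t)\big[c(z)+\ell_z(Q)\big]+t\,c(z)\\&\ \ge\ (1-t)F_{iv}(Q)+ta\ \ge\ (1-\theta t)\,F_{iv}(Q),\end{aligned} \tag{9}$$

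where the last step uses $F_{iv}(Q)\le b$. So one iteration replaces $t$ by $\theta t$.

Every pair $P,Q\ge0$ satisfies the hypothesis with $t=1$. By induction, $F^k(P)\ge(1-\theta^k)F^k(Q)$. Using (8) and exchanging $P$ with $Q$, we obtain

$$\|F^k(P)-F^k(Q)\|_\infty\le b\,\theta^k\qquad\text{for all }P,Q\ge0\text{ and }k\ge1.$$

Taking $Q=F^l(P)$ for all $l\ge1$ shows that $F^k(P)$ is a Cauchy sequence. Its limit $P^*$ has entries in $[a,b]$ and is a fixed point by continuity. Taking $Q=P^*$ gives (6) for every $P\ge0$, and (6) excludes any other fixed point. ∎

**Vector-Valued Targets** The brevity of this proof does not depend on the targets being scalar. In the model of [4], sensor $i$ measures $\sum_uH_{iu}x_u$ in Gaussian noise of covariance $R_i\succ0$. Each $H_{iu}$ has full column rank, and target $u$ has prior covariance $W_u\succ0$. The $P_{iv}$ are now positive semidefinite matrices, and integrating out the other targets gives

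$$\xi^TF_{iv}(P)\,\xi=\min_{z_v=\xi}\Big[\Big\|R_i^{-1/2}\sum_uH_{iu}z_u\Big\|_2^2+\sum_{u\ne v}z_u^TW_u^{-1}z_u+\sum_{u\ne v}z_u^T(LP)_{iu}z_u\Big].$$

The first two terms form a positive definite quadratic form $c(z)$. For unit vectors $\xi$, it is therefore at least some $a>0$, and setting $z_u=0$ for $u\ne v$ bounds the minimum by some $b$. Thus (9) holds in the positive semidefinite order, and (6) follows in the spectral norm of each block. This recovers the convergence of the information matrices in [4, 5].

## 3. CONVERGENCE OF THE MEANS

We return to the model (1). The update (5) is affine in $h$:

$$h^+=T(P)\,h+w(P),\qquad T(P)=\Theta L. \tag{10}$$

Here $\Theta$ is block diagonal with blocks $\Theta_i=\delta(K_i)^{-1}K_i-I$, and $w_i(P)=\delta(K_i)^{-1}K_i\Sigma_i^{-1}\mu_i$. Both $T(P)$ and $w(P)$ are continuous in $P$. We write $T_*=T(P^*)$ and denote its spectral radius by $\rho(T_*)$.

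The estimated mean of target $v$ at iteration $k\ge1$ is the mean of $\beta_v$, namely

$$\hat x_v^{(k)}=\frac{\sum_ih_{iv}^{(k)}}{\sum_iP_{iv}^{(k)}-(d_v-1)}. \tag{11}$$

By (8), the denominator is at least $a$.

**Theorem 2** *Assume (2) and $\rho(T_*)<1$. Then there is a vector $M^*$ such that, for all initial message means and all positive initial message variances,*

*i. the message means $M^{(k)}$ converge to $M^*$;*

*ii. each estimate $\hat x_v^{(k)}$ converges to the mean of $x_v$ under the joint posterior $f$.*

*Proof of i.* Put $h^*=(I-T_*)^{-1}w(P^*)$, $e_k=h^{(k)}-h^*$, and $T_k=T(P^{(k)})$. By (10),

$$e_{k+1}=T_ke_k+\varepsilon_k,\qquad \varepsilon_k=(T_k-T_*)h^*+w(P^{(k)})-w(P^*).$$

Theorem 1 gives $T_k\to T_*$ and $\varepsilon_k\to0$.

Since $\rho(T_*)<1$, there is a vector norm whose operator norm satisfies $\|T_*\|<1$, for instance $\|y\|=\sum_{l\ge0}\|T_*^ly\|_2$. Fix $\gamma$ with $\|T_*\|<\gamma<1$. For every sufficiently large $N$, we have $\|e_{k+1}\|\le\gamma\|e_k\|+\|\varepsilon_k\|$ for all $k\ge N$, and so

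$$\limsup_{k\to\infty}\|e_k\|\le\frac1{1-\gamma}\,\sup_{k\ge N}\|\varepsilon_k\|.$$

Letting $N\to\infty$ gives $h^{(k)}\to h^*$. Hence $M_{iv}^{(k)}\to M_{iv}^*:=h_{iv}^*/P_{iv}^*$, which does not depend on the initialization.

*Proof of ii.* Form $r_{iv}$, $g_i$, and $\beta_v$ from the limiting messages $(P^*,h^*)$. By (11), $\hat x_v^{(k)}$ converges to the mean $\hat x_v$ of $\beta_v$. These messages are fixed by (3), so the marginal of $g_i$ in $x_v$ is proportional to $q_{iv}r_{iv}=\beta_v$. Thus $g_i$ has mean $\hat x_{S_i}$.

The definitions give $\prod_ir_{iv}=\beta_v^{d_v}/\prod_iq_{iv}=(\beta_v/\phi)^{d_v-1}$, so (1) can be rewritten as

$$f(x)\ \propto\ \frac{\prod_ig_i(x_{S_i})}{\prod_v\beta_v(x_v)^{d_v-1}}.$$

The gradient of a nondegenerate Gaussian density vanishes at its mean and nowhere else. Every factor on the right has zero gradient at $\hat x$, and therefore so does $f$. Hence $\hat x$ is the mean of $f$. ∎

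**The Spectral Condition** The matrix $T_{\Sigma_1,\Sigma_2,\Sigma_3}$ is specified in [1] as the limiting coefficient matrix of the recursion for the stacked message means, without a formula for its blocks. With $D=\operatorname{diag}(P^*)$, that limit is $D^{-1}T_*D$, which has the same spectral radius as $T_*$.

The block pattern displayed in [1, eq. (4)] appears when each $h_i$ is padded with zeros to length $m$. Let $E_i$ restrict a vector in $\mathbb R^m$ to $S_i$, and let $E$ be block diagonal with blocks $E_i$. Let $J$ be the $n\times n$ block matrix with zero blocks on the diagonal and $I_m$ elsewhere. Then $T_*=\Theta EJE^T$ has the same nonzero eigenvalues as $E^T\Theta EJ$. Block row $i$ of the latter has $0$ on the diagonal and the same block $E_i^T\Theta_iE_i$ in every other position.

Finally, the spectral condition cannot be weakened. Two runs started at $P^*$, whose initial vectors $h^{(0)}$ differ by $y$, differ by $T_*^ky$ after $k$ iterations. Conclusion i therefore forces $T_*^k\to0$, that is, $\rho(T_*)<1$.

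## 4. CONCLUSION

We have proved both theorems of [1] for every finite sensor network, assuming, as there, a standard normal prior and condition (2). After the inverse-variance update is written as the minimum (7), inequality (9) shows that any two runs are within $b\theta^k$ of each other after $k\ge1$ iterations. When $\rho(T_*)<1$, the means follow a stable affine recursion with vanishing perturbations. The limiting estimate is a stationary point of the joint posterior, and is therefore its mean.
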